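# The Cost of Hidden States in Constrained Tree-Form Sequential Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Constrained Tree-Form Sequential Decision Making (CTFSDM) problem, an agent moves through a tree $S$ of hidden states, observes noisy signals, and must satisfy $m$ constraints. Existing guarantees count information sets, which can be far more numerous than the states. This work asks what learning costs in terms of the states themselves.

For trees in which each action sequence is compatible with few states, the minimax sum of strong regret and strong violation over $T$ episodes is shown to be

$$\sqrt{|S|\left(\sqrt{|S|}+\min\{m,|S|\}\right)T},$$

up to an arbitrarily small power of $|S|$, when $T$ is a sufficiently large polynomial in $|S|$. Without constraints the rate is therefore $|S|^{3/4}\sqrt T$. Beyond $\sqrt{|S|}$ constraints, learning becomes polynomially harder, even if the constraints are known in advance. The signals are not assumed to be informative.

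**Keywords:** Online Learning, Constrained Optimization, Partial Observability, Minimax Regret

## 1 | Introduction

Safety-critical agents rarely observe the state of their environment. Pocelli [17] models this through a tree of hidden states that emit random signals, and proposes the primal-dual algorithm CPD-FTRL. Its stated bound grows as the square root of both the number of information sets and the number $m$ of constraints. The hidden states do not appear in it.

This raises a question: can an agent pay for the hidden states rather than for the signal histories they generate, and is a polynomial dependence on $m$ then necessary?

The answer has three regimes, shown below next to the known rate for observed states.

| Setting | Rate |
|---|---|
| Observed states [6] | $\lvert S\rvert^{1/2}\sqrt T$ |
| Hidden states, $m\le \lvert S\rvert^{1/2}$ | $\lvert S\rvert^{3/4}\sqrt T$ |
| Hidden states, $\lvert S\rvert^{1/2}\le m\le\lvert S\rvert$ | $\sqrt{m\lvert S\rvert T}$ |
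| Hidden states, $m\ge\lvert S\rvert$ | $\lvert S\rvert\sqrt T$ |

The reason is that the meaning of a signal is learned fastest by repeating a few action sequences many times. With $m$ constraints, the agent can be forced to spread its play over about $m$ sequences, but not over many more.

The rest of the work is organized as follows:

- Chapter 2 defines the setting.
- Chapter 3 discusses earlier results and the tools borrowed from them.
- Chapter 4 proves the lower bounds.
- Chapter 5 presents an algorithm that matches them.
- Chapter 6 states the limitations and open questions.

## 2 | Preliminaries

### 2.1. Setting

An episode lasts $H$ steps and starts from a random root. At step $h$, the hidden state $s_h$ emits a signal $x_h\sim\nu_{s_h}$ from a finite alphabet $X$. The agent plays $a_h\in A_h$, receives a reward and $m$ costs, and the state moves to a random child of $(s_h,a_h)$. Every non-root state has a unique parent state-action pair.

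The feedback distribution depends only on $(s_h,a_h)$, and its noise is independent of emissions and transitions. The total reward $Y_0$ and total costs $Y_1,\dots,Y_m$ of an episode are normalized to $[0,1]$.

An action sequence $\ell=a_{1:H}$ is called a *plan*. Let

$$A=\max_h|A_h|,\qquad W_h=\prod_{j\le h}|A_j|,\qquad W=W_H,\qquad N=|X|^HW.$$

There are $W$ plans and $N$ trajectories $\tau=(\ell,x_{1:H})$. The first $h$ steps of $\tau$ are denoted by $\tau_h$.

**Definition 1. Width:** an environment has width at most $K$ if, for every $h$ and $a_{1:h-1}$, at most $K$ states of depth $h$ are compatible with those actions.

It follows that $W/A\le|S|\le HKW$. The results are stated in terms of $W$, which is $|S|$ up to these factors. The agent knows $X$, the action sets and $K$, but not the tree of states or its distributions.

### 2.2. Optimization in Constrained TFSDMs

As in [17], policies are written in sequence form. Since emissions are random, perfect recall requires an information set to be a history of signals and actions. Thus $\pi(\tau_h)$ is the product of the action probabilities along $\tau_h$, and $\Pi$ is the polytope of these vectors.

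Let $P(\tau_h)$ be the probability of the signals in $\tau_h$ when its actions are played. Let $F_i(\tau)=P(\tau)\mathbb E[Y_i\mid\tau]$, so that $\mathbb E_\pi[Y_i]=\pi^\top F_i$. Conditioning on the path of states gives

$$F_{i,\ell}(x_{1:H}):=F_i(\ell,x_{1:H})=\sum_{s_{1:H}}c_{i,\ell,s_H}\prod_{h=1}^H\nu_{s_h}(x_h),\tag{2.1}$$

where the sum has at most $K$ terms and the coefficients lie in $[0,1]$.

Let $\mathrm{OPT}$ be the maximum of $\pi^\top F_0$ subject to $\pi^\top F_i\le\alpha_i$ for all $i\in[m]$. As in [17], the agent knows the thresholds $\alpha_i$ and a number $\rho\in(0,1]$ such that some policy $\pi^\circ$ satisfies every constraint with margin $\rho$. The strong regret and strong violation are

$$R_T=\sum_{t=1}^T[\mathrm{OPT}-\pi_t^\top F_0]^+,\qquad V_T=\max_{i\in[m]}\sum_{t=1}^T[\pi_t^\top F_i-\alpha_i]^+,$$

where an empty maximum is zero. Both are controlled by an exact penalty, following [17, 18]. Define

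$$\xi(\pi)=\max_{i\in[m]}[\pi^\top F_i-\alpha_i]^+,\qquad \mathcal L(\pi)=\pi^\top F_0-\frac2\rho\,\xi(\pi).$$

**Lemma 1.** *Every policy satisfies $\mathrm{OPT}-\mathcal L(\pi)\ge\max\{\mathrm{OPT}-\pi^\top F_0,\ \xi(\pi)/\rho\}$. In particular, $\max_\pi\mathcal L(\pi)=\mathrm{OPT}$.*

*Proof.* The policy $(\rho\pi+\xi\pi^\circ)/(\rho+\xi)$ is feasible. Hence $\pi^\top F_0\le(1+\xi/\rho)\mathrm{OPT}\le\mathrm{OPT}+\xi/\rho$, and the claims follow. □

## 3 | Related works

### 3.1. Online Learning under Constraints

With observed states, Efroni et al. [6] obtain strong guarantees in which $m$ enters only logarithmically. Stradi et al. [18] attain the $\sqrt T$ rate with a primal-dual method.

Bernasconi et al. [1] study constrained tree-form problems, and Pocelli [17] combines the scheme of [18] with the learner of Fiegel et al. [8]. These tree-form bounds count information sets, and here they are at least of order $\sqrt{NT}$. Zaccaria et al. [20] give finite-time guarantees for constrained learning under partial observability.

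### 3.2. Learning with Hidden States

Many results on hidden states assume revealing signals [15] or a fixed number of latent contexts [14]. Without such assumptions, the general methods [7, 11, 19] pay at least the number of plans times the complexity of the model or policy class. In a hidden tree both are of order $W$, so this approach gives $W\sqrt T$ at best.

Combination locks [13] show that one factor $W$ in the sample complexity is necessary. Chen et al. [3] prove an $\Omega(|S|^{3/2})$ sample-complexity bound in a different model, multi-step revealing POMDPs, without a matching upper bound. To the author's knowledge, neither the exponent $3/4$ for trees nor the transition in $m$ was known.

Several tools are borrowed. Lemma 3 uses Ingster's $\chi^2$ method, as in [3], and Equation (4.1) is Ben-Or's interpolation trick [16]. The algorithm uses policy elimination [5], optimal design [12], Occam's razor [2], multi-scale sampling as in property testing [9], and a reweighting lemma of Cohen et al. [4]. Learning features before solving a linear problem is also the approach of Jedra et al. [10] to low-rank bandits.

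## 4 | Lower Bounds

### 4.1. Results

Throughout this chapter, $r\ge16$ is an integer and $n=2^r$. All environments have $A=2$, $H=O(r)$ and width $O(r^2)$. The constant $c>0$ is absolute.

**Theorem 4.1.** *Let $W=2n^2$ and let $|X|$ be even. There is an absolute constant $C$ such that, for $T\ge W^C$, every algorithm has*

$$\mathbb E[R_T]\ge c\,W^{3/4}\sqrt T$$

*on some unconstrained environment with $W$ plans.*

**Theorem 4.2.** *Let $W=4n$, $m\ge1$, and $|X|=p2^p$ for an integer $p\ge2$. There is a constant $C_p$ such that, for $T\ge W^{C_p}$, every algorithm has*

$$\mathbb E[R_T+V_T]\ge c\,W^{-3/(2p)}\sqrt{\min\{m,W\}\,WT}$$

*on some environment with $W$ plans, $m$ constraints and $\rho=1/2$. The costs are known deterministic functions of the plan.*

### 4.2. Main Components

A *test* is a product $f(\tau)=\prod_h f_h$. Each factor is either a function of $x_h$ with values in $[0,1]$ or, at a two-action step, an indicator $\mathbb 1\{a_h=\theta(x_h)\}$. The choice of the factor may depend on $a_{1:h-1}$.

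**Lemma 2.** *Let $\psi(\tau)=c_0(\ell)+\sum_{j=1}^Jc_j(\ell)f^j(\tau)$, where the $f^j$ are tests, $c_0\in[1/4,3/4]$ and $|c_j|\le1/(4J)$. Some environment of width at most $J(H+1)$ has independent uniform signals and a single, final Bernoulli reward with conditional mean $\psi(\tau)$.*

*Proof.* The root draws $j$ uniformly and is *live*. Each live state carries a binary label. The label and the signal are given the following joint law: the signal is uniform, and the label is Bernoulli with mean $f_h(x_h)$ for a factor of the first kind, or equals $\theta(x_h)$ for the second. To implement this law, the transition draws the label from its marginal and the state emits from the conditional distribution.

The path stays live if the label is $1$ in the first case, or equals $a_h$ in the second. Otherwise it enters dead states, which emit uniformly and have one child per action.

Each action keeps exactly one of the two labels live. For fixed $j$ and actions, depth $h$ thus has at most two live and $h-1$ dead states. Given $j$ and $\tau$, the path survives with probability $f^j(\tau)$. It remains to give the final reward the mean $c_0(\ell)+Jc_j(\ell)\mathbb 1\{\text{survival}\}$. □

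Both constructions have a first part whose action sequences are called *doors*. This part determines a baseline $\psi_0\in[1/4,1/2]$ and a $\{0,1\}$-valued test $f$. An episode is *marked* if $f=1$.

A *lock* of $k=r+10$ steps follows. It shows uniform signs $y_1,\dots,y_k$, read from the signals through a fixed balanced map. Only its last step offers a choice, $b\in\{\pm1\}$. Each door has an independent, uniformly random secret $I\subseteq[k]$. With $y^I=\prod_{j\in I}y_j$, the mean reward is

$$\psi=\psi_0+\frac\epsilon4\,f\,b\,y^I.$$

For $s=|I|$, taking the $s$-th finite difference of a degree-$s$ polynomial gives

$$y^I=\frac{(2k)^s}{s!}\sum_{i=0}^s(-1)^{s-i}\binom si\prod_{j\in I}\frac{1+iy_j/k}{2}.\tag{4.1}$$

The coefficients are at most $(4k)^s/s!\le e^{4k}$ in absolute value. The bonus is therefore a combination of $k+1$ tests, admissible in Lemma 2 when $\epsilon\le e^{-4k}/J$. This condition holds below because $T$ is a large power of $W$.

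**Lemma 3.** *Let $n_0=\epsilon^{-2}$ be an integer and let $\mathcal D$ be a set of at most $n$ doors. Define the null environment by deleting the bonus on $\mathcal D$. The true and null runs can be coupled so that, with probability at least $0.97$, they agree until some door of $\mathcal D$ receives its $(n_0+1)$-th marked visit.*

*Proof.* Give each door of $\mathcal D$ a tape of independent pairs $(y,Z)$, with $y$ uniform and $Z\in\{\pm1\}$. In the true environment $\mathbb E[Z\mid y]=\epsilon y^I$, and in the null environment this mean is zero.

A marked visit reads the next pair and shows $y$. With probability $1/2$ the reward is $(1+bZ)/2$, and otherwise it is Bernoulli with mean $2\psi_0-1/2$. This reproduces both environments.

For the first $n_0$ entries of one tape, averaged over the secret,

$$1+\chi^2=\mathbb E_{I,I'}\big(1+\epsilon^2\mathbb 1\{I=I'\}\big)^{n_0}\le1+2^{1-k}.$$

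For all tapes together, $\chi^2\le e^{1/512}-1$, so the total variation distance is below $0.03$. Couple these entries maximally and share all other randomness. □

### 4.3. Setting I: No Constraints

*Proof of Theorem 4.1.* The first part has three blocks of $r$ steps:

1. The agent sees the bits of $u\in\{0,1\}^r$ and has a single action.
2. It chooses the bits of a route $v\in\{0,1\}^r$.
3. At the $j$-th step it sees a bit $x_j$ and chooses a bit $a_j$.

The doors are the pairs $(v,a)$. Each route has an independent uniform key $\theta_v\in\{0,1\}^r$. Set $J=2r+k+1$, $n_0=\lceil4000T/n^3\rceil$, and

$$f=\mathbb 1\{a\oplus x=\theta_v\},\qquad \psi_0=\frac12-\frac1{4J}\sum_{j=1}^r\mathbb 1\{a_j\oplus x_j\ne u_j\}.$$

Each indicator in $\psi_0$ is a sum of two tests, one for each value of $u_j$, so Lemma 2 applies.

Call an episode *penalized* if $a\oplus x\ne u$. Its mean reward is at most $1/2-1/(8J)$. Given $u$, the largest possible mean reward is $1/2+\epsilon/4$ if $u$ is a key and $1/2$ otherwise. The optimal policy always attains it, so

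$$\mathbb E[\mathrm{OPT}]\ge\frac12+\frac\epsilon4\left(1-\frac1e\right).$$

Suppose that $\mathbb E[R_T]\le\epsilon T/20$, averaged over keys and secrets. Let $B$ count the penalized episodes. Then $\mathbb E[B]\le8J\epsilon T/20$, and Markov's inequality gives $\mathbb P(B>n_0/2)\le J\epsilon^3T\le0.05$.

Fix a route $v$ and delete the bonus on its doors. The resulting null run is independent of $\theta_v$. Consider its first $10T/n$ episodes with route $v$. By Markov's inequality, with probability at least $0.99$, at most $1000T/n^2$ of them have $u=\theta_v$.

The words $x$ in such episodes are independent and uniform, since they are drawn after the route is chosen. By Chernoff's bound, except with further probability $0.01$, none occurs more than $2000T/n^3\le n_0/2$ times. An unpenalized marked visit to $(v,a)$ requires both $u=\theta_v$ and $x=a\oplus\theta_v$. Each door therefore receives at most $n_0/2$ such visits in these episodes.

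In the true run, let $T_v$ count the uses of route $v$, and let $E_v$ be the event that one of its doors receives more than $n_0$ marked visits. Lemma 3 gives

$$\mathbb P(E_v)\le0.05+\mathbb P(T_v>10T/n)+\mathbb P(B>n_0/2).$$

Since $\sum_vT_v=T$, the average of $\mathbb P(E_v)$ over routes is at most $0.2$.

Let $U$ count the unpenalized marked episodes. Route $v$ contributes at most $nn_0$ outside $E_v$. It never contributes more than the number of episodes with $u=\theta_v$, which is binomial with mean $T/n$. Hence

$$\mathbb E[U]\le n^2n_0+0.2T+\sqrt{nT}\le0.3T.$$

Only these episodes can have mean reward above $1/2$. Thus $\mathbb E[R_T]\ge\frac\epsilon4(0.7-1/e)T>\epsilon T/20$, a contradiction. Finally, $\epsilon T$ is of order $\sqrt{n^3T}$, that is, $W^{3/4}\sqrt T$. □

### 4.4. Setting II: Known Constraints

*Proof of Theorem 4.2.* By rounding down and duplicating constraints, assume that $m\le n$ is a power of two.

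The agent first chooses *go* or *stop*, with baselines $1/2$ and $1/4$. For $r$ further steps it sees $x_h\in X$ and chooses a bit $a_h$. Each prefix $a_{1:h-1}$ has an independent key $\theta_{a_{1:h-1}}:X\to\{0,1\}$, uniform among the balanced maps. Set

$$f=\mathbb 1\{\text{go}\}\prod_{h=1}^r\mathbb 1\{a_h=\theta_{a_{1:h-1}}(x_h)\},\qquad n_0=\left\lceil\frac{600\,Tn^{3/p}}{mn}\right\rceil.$$

Split the $n$ doors following *go* into $m$ equal groups. Cost $i$ is $1$ on group $i$, $1/2$ on the other groups, and $0$ after *stop*. Its threshold is $1/2+1/(2m)$, so stopping has margin at least $1/2$.

The policy that follows the keys and plays $b=y^I$ is uniform over these doors, and hence feasible. Thus $\mathrm{OPT}=1/2+\epsilon/4$.

Consider the null environment with no bonus. If $\mathbb E[R_T+V_T]>T/(100m)$ there, the theorem already holds. Otherwise $R_T+V_T\le T/m$ with probability at least $0.99$.

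Let $s_t$ be the probability of stopping in episode $t$, and $q_{t,i}$ that of visiting group $i$. Then $R_T=\sum_ts_t/4$ and

$$\sum_tq_{t,i}=\sum_t\left(2(\pi_t^\top F_i-\alpha_i)+\frac1m+s_t\right)\le2V_T+\frac Tm+4R_T.$$

By the Azuma and Chernoff bounds, with probability at least $0.97$, every group is visited at most $6T/m$ times and every word $x\in X^r$ appears at most $2T/|X|^r$ times. Condition on such a run. It is independent of the keys.

Fix a door. Let $g(x)$ be the number of its visits with word $x$, divided by $2T/|X|^r$. Then $0\le g\le1$ and $\mathbb E_x[g]\le3/m$ for uniform $x$. The door has $2TG$ marked visits, where $G=\mathbb E_x[gf]$.

Take independent uniform words $x^1,\dots,x^p$. Let $c_j$ count the positions at which $x^j$ agrees with some earlier word. A balanced key sends $s$ distinct signals to a given bit with probability at most $2^{-s}$, so

$$\mathbb E_\theta[G^p]\le n^{-p}\,\mathbb E\Big[\prod_{j=1}^pg(x^j)2^{c_j}\Big].$$

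Given the earlier words, $\mathbb E[2^{pc_j}]\le(1+p2^p/|X|)^r=n$. Under the same conditioning, Hölder's inequality gives

$$\mathbb E[g(x^j)2^{c_j}]\le(3/m)^{1-1/p}n^{1/p}\le3n^{2/p}/m.$$

Hence $\mathbb E_\theta[G^p]^{1/p}\le3n^{2/p}/(mn)$. By Markov's inequality, $2TG>n_0$ has probability at most $1/(100n)$. A union bound covers all doors.

The expected total number of marked episodes in the null run is at most $T/n$. Together with Lemma 3, this shows that, with probability at least $0.9$, the two runs coincide and contain at least $T/2$ unmarked episodes.

In the true environment, each unmarked episode loses at least $\epsilon/4$, and no episode has mean reward above $\mathrm{OPT}$. Therefore $\mathbb E[R_T]\ge\epsilon T/10$, which is the claimed bound. □

## 5 | The Hidden-State Elimination Algorithm

The algorithm, called HSE, runs in phases. Each phase has a sample size $n$ and a polytope $\Pi'$, obtained by intersecting $\Pi$ with $M$ half-spaces. It must evaluate every policy in $\Pi'$ while playing only policies in $\Pi'$.

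Let $\Lambda=1+\log_2W$ and

$$d=C_0KH|X|\ln\big(2KHNT(m+1)/\delta\big),$$

where $C_0$ is a sufficiently large absolute constant.

### 5.1. Main Components

#### 5.1.1. Features

Let $h_0\ge1$ be the first step with $W_{h_0}\ge\sqrt W$. Write $\tau=(v,u,z)$, where $v=a_{1:h_0}$ is the *stem*, $u=x_{1:h_0}$, and $z$ contains the later signals and actions. There are at most $A\sqrt W$ stems, each shared by $W'=W/W_{h_0}\le\sqrt W$ plans. The notation $\ell\succ v$ means that $\ell$ has stem $v$.

All parameters below are multiples of $1/(K(H+1)NT)$ in $[0,1]$. Let $\Phi$ be the set of maps $\phi:X^{h_0}\to\mathbb R^K$ whose coordinates are products $\prod_{h\le h_0}p_h(x_h)$. Let $\mathcal F(\phi)$ consist of the functions

$$x_{1:H}\mapsto\sum_{j=1}^Kc_j\,\phi_{k_j}(u)\prod_{h>h_0}p_{j,h}(x_h),\qquad k_j\in[K],$$

and let $\mathcal F=\bigcup_\phi\mathcal F(\phi)$. Counting parameters gives $|\Phi|,|\mathcal F|\le e^{d/2}$.

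Rounding (2.1) gives $\phi_v^\circ\in\Phi$ and $F^\circ_{i,\ell}\in\mathcal F(\phi_v^\circ)$ with $|F_{i,\ell}-F^\circ_{i,\ell}|\le1/(NT)$. The same $\phi_v^\circ$ serves the reward, every cost, and every $\ell\succ v$.

#### 5.1.2. Estimators

For each $\tau$, choose a policy of $\Pi'$ maximizing $\pi(\tau)$. Let $\mu^0$ be the average of these $N$ policies, so that $\pi\le N\mu^0$ for all $\pi\in\Pi'$.

The phase starts with $n$ episodes of $\mu^0$. Let $n(\tau)$ be the resulting counts and $\Omega=\{\tau:n(\tau)\ge4d\}$. Let $Q$ be the signal law of any environment of width at most $K$ satisfying

$$n(\tau)/2\le n\mu^0(\tau)Q(\tau)\le2n(\tau)\qquad\text{for all }\tau\in\Omega.\tag{5.1}$$

For a weight $w\ge0$, define $\|f\|_w^2=\sum_{\tau\in\Omega}w(\tau)f(\tau)^2/Q(\tau)$. A function on a single plan is extended by zero.

A *batch* of $\mu$ consists of $2n$ episodes of $(\mu+\mu^0)/2$. It gives the unbiased estimates

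$$\widetilde F_i(\tau)=\frac{\sum_tY_{t,i}\mathbb 1\{\text{episode }t\text{ follows }\tau\}}{n(\mu(\tau)+\mu^0(\tau))},\qquad\tau\in\Omega.$$

The *fit* of $(i,\ell)$ over a class $\mathcal G$ with weight $w$ is a minimizer of $\|g-\widetilde F_{i,\ell}\|_w$ over $g\in\mathcal G$.

#### 5.1.3. Steering Policies

Let $\bar\mu$ maximize over $\Pi'$ the function

$$\sum_{h=1}^H\frac1{W_h}\sum_{\tau_h:\,Q(\tau_h)\mu^0(\tau_h)>0}Q(\tau_h)\ln\mu(\tau_h).$$

Set $\omega(\tau_h)=\min_{0\le j\le h}W_j\bar\mu(\tau_j)$, where the term $j=0$ equals $1$.

**Lemma 4.** *For every $\pi\in\Pi'$ and every $f$,*

$$\sum_{\tau\in\Omega}\pi(\tau)|f(\tau)|\le\sqrt{H+1}\,\|f\|_\omega.$$

*Moreover, there are policies $\mu_\ell\in\Pi$ with $\frac1W\sum_\ell\mu_\ell=\bar\mu$ such that $\mu_\ell\ge\omega$ on the trajectories of plan $\ell$.*

An individual $\mu_\ell$ need not lie in $\Pi'$. The next lemma shows how far play can be concentrated without leaving $\Pi'$. It is the only source of polynomial dependence on $m$.

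**Lemma 5.** *The plans can be partitioned into at most $\Lambda$ layers $L_j$ with the following property. Let $b_j$ be the largest power of two not exceeding $\max\{1,|L_j|/((M+1)d)\}$. For $1\le b\le b_j$, let $B$ contain each plan of $L_j$ independently with probability $1/b$. With probability at least $1-2We^{-3d/16}$, some $\mu^B\in\Pi'$ satisfies $\mu^B\ge b\omega/(2W)$ on all plans of $B$.*

#### 5.1.4. Final Design

Write $b(\ell)=b_j$ for $\ell\in L_j$, and set

$$\lambda=\frac{200dW}n,\qquad \bar e_v=18\lambda d\Lambda^2+\sum_{\ell\succ v}\frac{9\lambda}{b(\ell)},\qquad n_v=\frac{dW'}{\bar e_v}.$$

Given features $\hat\phi_v$, define on $\Omega$

$$w_\mu=\frac{n\mu\cdot n_v\omega}{n\mu+n_v\omega},\qquad \Sigma_{v,z}(\mu)=\sum_{u:\,(v,u,z)\in\Omega}\frac{w_\mu(v,u,z)}{Q(v,u,z)}\,\hat\phi_v(u)\hat\phi_v(u)^\top.$$

Each matrix is viewed as an operator on the span of the vectors in its sum, and zero-dimensional spans are omitted. The cap $w_\mu\le n_v\omega$ prevents errors in the features from being amplified.

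Let $\kappa(v,z)=\max_uQ(v,u,z)/Q(v,u)$, where the maximum is over $u$ with $Q(v,u)>0$. The *final design* $\hat\mu$ maximizes $\sum_{v,z}\kappa(v,z)\ln\det\Sigma_{v,z}(\mu)$ over $\Pi'$. This objective is upper semicontinuous and finite at $\mu^0$, so a maximizer exists and its matrices are invertible.

### 5.2. HSE implementation

The accuracy of a phase is

$$\varepsilon_n=1100\Lambda\sqrt{\frac{d^3W\big(A\sqrt W+\min\{M+1,W\}\big)}n}+\frac{7N^2d}n.$$

**Algorithm 5.1: Hidden-State Elimination (HSE)**

Start with $\Pi'=\Pi$. For $n=1,2,4,\dots$, until $T$ episodes have been played:

1. Play $\mu^0$ for $n$ episodes. Construct $\Omega$, $Q$, $\omega$ and the layers.
2. For each layer $j$ and each $b\in\{1,2,4,\dots,b_j\}$, draw $B$ and play a batch of $\mu^B$. For all $i\in\{0,\dots,m\}$ and $\ell\in B$, compute the fit $\hat g_{i,\ell,b}$ over $\mathcal F$ with weight $nb\omega/(2W)$.
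3. For each stem $v$, choose $\hat\phi_v\in\Phi$ such that every computed fit $\hat g_{i,\ell,b}$ with $\ell\succ v$ is within $\sqrt{\lambda/b}$ of $\mathcal F(\hat\phi_v)$ in $\|\cdot\|_\omega$.
4. Play a batch of $\hat\mu$. For all $i$, $v$ and $\ell\succ v$, compute the fit $\widehat F_{i,\ell}$ over $\mathcal F(\hat\phi_v)$ with weight $w_{\hat\mu}$. Set $\widehat F_i=0$ outside $\Omega$.
5. Form $\widehat{\mathcal L}$ from these estimates. Keep the policies $\pi\in\Pi'$ with $\widehat{\mathcal L}(\pi)\ge\max_{\Pi'}\widehat{\mathcal L}-6\varepsilon_n/\rho$.

If a required object does not exist, the algorithm plays arbitrarily from then on. Step 5 adds $m+1$ half-spaces, so $M=O((m+1)\log T)$ throughout.

### 5.3. Theoretical Guarantees

#### 5.3.1. Regret and Violation

**Theorem 5.1.** *For any $\delta\in(0,1)$ and any environment of width at most $K$, Algorithm 5.1 attains*

$$\max\{\rho R_T,V_T\}\le\widetilde{\mathcal O}\left((KH|X|)^{3/2}\sqrt{W\big(A\sqrt W+\min\{m,W\}\big)T}+KH|X|N^2\right)$$

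*with probability at least $1-\delta$. The notation hides a fixed power of $\ln(2KHNT(m+1)/\delta)$.*

Together with Chapter 4, this determines the exponent of the tree size.

**Corollary 5.2.** *Fix $\gamma\ge0$ and $\eta>0$, and let*

$$\beta(\gamma)=\max\left\{\frac34,\ \frac{1+\min\{\gamma,1\}}2\right\}.$$

*There are an alphabet $X$ and constants $C,C'$ with the following property. Consider the problems with $W$ plans, $A=2$, $H\le C\log W$, width at most $C\log^2W$, $\rho=1/2$ and $m=\lceil W^\gamma\rceil$. Let $T=W^q$ for a fixed integer $q\ge C'$. For all sufficiently large $W=2^{2r+1}$, the minimax value of $\mathbb E[R_T+V_T]$ lies between $W^{\beta(\gamma)-\eta}\sqrt T$ and $W^{\beta(\gamma)+\eta}\sqrt T$.*

*Proof.* For the lower bound, use Theorem 4.1 with vacuous constraints and Theorem 4.2 with $p>3/(2\eta)$. For the upper bound, use Theorem 5.1 with $\delta=1/T$. Since $N=W^{O(1)}$, its last term is negligible when $C'$ is large. □

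#### 5.3.2. Comparison with Earlier Bounds

Up to logarithms, the coefficient of $\sqrt T$ no longer depends on the number of information sets. For $m\le\sqrt W$, the rate improves on the general $W\sqrt T$ rate by a factor $W^{1/4}$, and it is tight up to logarithms in the class of Corollary 5.2. For $m\ge W$, Theorem 4.2 shows that the general exponent cannot be improved.

### 5.4. Theoretical Analysis

Only completed phases need to be analyzed, so $n\le T$. Each concentration event below fails with conditional probability $e^{-\Omega(d)}$, and there are polynomially many of them in $N$, $T$ and $m$. For large $C_0$, they all hold with probability at least $1-\delta$.

#### 5.4.1. High Confidence Bounds

Bernstein's inequality gives

$$|n(\tau)-n\mu^0(\tau)P(\tau)|\le n\mu^0(\tau)P(\tau)/4+d$$

for all $\tau$. Hence $P$ satisfies (5.1), and $Q$ exists. On $\Omega$, it follows that $P\le4Q$ and $n\mu^0Q\ge2d$. Outside $\Omega$, it follows that $n\mu^0P\le7d$, so every $\pi\in\Pi'$ satisfies

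$$\sum_{\tau\notin\Omega}\pi(\tau)F_i(\tau)\le7N^2d/n.\tag{5.2}$$

Moreover, $Q\ge1/T$ on $\Omega$. Thus $\|F_{i,\ell}-F_{i,\ell}^\circ\|_w\le1$ whenever $w\le T$.

**Lemma 6.** *Before a batch of $\mu$, fix a weight $w$ with $w\le n\mu$ on plan $\ell$, a class $\mathcal G\subseteq\mathcal F$, and $g^*\in\mathcal G$. With probability at least $1-2e^{-d/2}$, the fit $\hat g$ of $(i,\ell)$ satisfies*

$$\|\hat g-g^*\|_w\le8\sqrt d+2\|F_{i,\ell}-g^*\|_w.$$

*Proof.* For fixed $f$, the inner product $\langle f,\widetilde F_{i,\ell}\rangle_w$ is a sum of independent terms, one per episode. Since $P\le4Q$ and $w\le n\mu$, their second moments sum to at most $4\|f\|_w^2$. Since $n\mu^0Q\ge2d$, each is at most $\|f\|_w/\sqrt{2d}$ in absolute value.

Bernstein's inequality gives $|\langle f,\widetilde F_{i,\ell}-F_{i,\ell}\rangle_w|\le4\sqrt d\,\|f\|_w$, except with probability $2e^{-d}$. Apply this to $f=g-g^*$ for all $g\in\mathcal G$. By optimality of the fit,

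$$\|\hat g-g^*\|_w^2\le2\langle\hat g-g^*,\widetilde F_{i,\ell}-g^*\rangle_w\le2\|\hat g-g^*\|_w\big(4\sqrt d+\|F_{i,\ell}-g^*\|_w\big).\qquad\square$$

#### 5.4.2. Steering under Constraints

*Proof of Lemma 4.* Since $\sum_{\tau_h}Q(\tau_h)=W_h$, first-order optimality of $\bar\mu$ gives

$$\sum_{h=1}^H\sum_{\tau_h}\frac{Q(\tau_h)\pi(\tau_h)}{W_h\bar\mu(\tau_h)}\le H,$$

where the sums range over the prefixes in the objective. The function $\pi Q$ is a probability distribution with prefix marginals $\pi(\tau_h)Q(\tau_h)$. Bounding the maximum in $1/\omega$ by a sum yields $\sum_\Omega\pi Q/\omega\le H+1$. The first claim follows from Cauchy–Schwarz and $\pi\le1$.

For the second claim, draw a uniform plan $L$ and let the agent start *attached*. If it is attached at $\tau_{h-1}$ and sees $x_h$, it stays attached and plays $L_h$ with probability $\omega(\tau_{h-1},x_h,L_h)/\omega(\tau_{h-1})$. Otherwise it detaches for the rest of the episode. A detached agent plays $a$ with probability proportional to

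$$\bar\mu(\tau_{h-1},x_h,a)-\omega(\tau_{h-1},x_h,a)/W_h\ge0.$$

Fix the signals and average over $L$. The probability of producing $\tau_h$ while attached is $\omega(\tau_h)/W_h$. Suppose inductively that $\tau_{h-1}$ is produced with probability $\bar\mu(\tau_{h-1})$. The probability of producing it and then acting detached equals the sum over $a$ of the displayed differences. Hence $\tau_h$ is produced with probability $\bar\mu(\tau_h)$.

Let $\mu_\ell$ be the sequence form of this strategy given $L=\ell$. These policies average to $\bar\mu$. Along a trajectory $\tau$ of plan $\ell$, the strategy stays attached with probability $\omega(\tau)$, so $\mu_\ell(\tau)\ge\omega(\tau)$. □

*Proof of Lemma 5.* The following is Lemma 1 of Cohen et al. [4]. For a matrix $U$ with $s$ columns and any $\vartheta>0$, there is a diagonal matrix $E$ with entries in $[0,1]$, at most $s/\vartheta$ of them different from $1$, such that the orthogonal projection $\Gamma$ onto the column space of $EU$ has all diagonal entries at most $\vartheta$.

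Let $L$ be the set of plans not yet assigned to a layer. For $\ell\in L$, let row $\ell$ of $U$ contain a $1$ followed by the values at $\mu_\ell$ of the $M$ linear forms defining $\Pi'$. Take $\vartheta=2(M+1)/|L|$, and let the next layer $L_j$ consist of the rows with $E_{\ell\ell}=1$. It contains at least half of $L$, so there are at most $\Lambda$ layers.

For $b=1$, take $\mu^B=\bar\mu$. Otherwise $b\vartheta\le2/d$. Put $\zeta=b\mathbb 1_B-\mathbb 1_{L_j}$ and $y=E\Gamma\zeta$. Since $E\zeta=\zeta$,

$$U^\top y=(EU)^\top\Gamma\zeta=(EU)^\top\zeta=U^\top\zeta.$$

Each coordinate of $\Gamma\zeta$ is a sum of independent centered terms. Both their absolute values and their total variance are at most $b\vartheta$. By Bernstein's inequality, $\|y\|_\infty\le1$ except with probability $2We^{-3d/16}$.

Set $q=\mathbf 1+(\zeta-y)/2$ on $L$ and $q=1$ elsewhere. Then $q\ge0$, and $q_\ell\ge b/2$ on $B$. Let $\mu^B=\frac1W\sum_\ell q_\ell\mu_\ell$. The displayed identity shows that this is a convex combination on which all $M$ forms take the same values as on $\bar\mu$. Thus $\mu^B\in\Pi'$, and Lemma 4 gives the required lower bound. □

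#### 5.4.3. Accuracy of the Features

Define $e_\ell(\phi)=\max_i\min_{g\in\mathcal F(\phi)}\|F_{i,\ell}-g\|_\omega^2$.

**Lemma 7.** *Step 3 has a solution, and every solution satisfies $\sum_{\ell\succ v}e_\ell(\hat\phi_v)\le\bar e_v$. Moreover,*

$$\bar e:=\sum_v\bar e_v\le18\lambda d\Lambda^2\big(A\sqrt W+\min\{M+1,W\}\big).$$

*Proof.* Lemma 6 with $g^*=F^\circ_{i,\ell}$ gives $\|\hat g_{i,\ell,b}-F_{i,\ell}^\circ\|_\omega^2\le\lambda/b$, so $\phi_v^\circ$ is a solution. Also $\|F_{i,\ell}-F^\circ_{i,\ell}\|_\omega^2\le\lambda/b$. By the triangle inequality, any solution has $e_\ell(\hat\phi_v)\le9\lambda/b$ on every plan sampled at scale $b$.

Fix $v$, $\phi$, $j$ and $b$. The set of plans $\ell\in L_j$ with $\ell\succ v$ and $e_\ell(\phi)>9\lambda/b$ is determined before $B$ is drawn. If it has more than $bd$ elements, $B$ misses it with probability at most $e^{-d}$. After a union bound over $\Phi$, this set has at most $bd$ elements for $\phi=\hat\phi_v$. For $b=1$ it is empty, since every plan is sampled.

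For each layer and each $b\in\{2,4,\dots,b_j\}$, errors in $(9\lambda/b,18\lambda/b]$ therefore contribute at most $18\lambda d$. Every remaining error is at most $9\lambda/b(\ell)$. Summing proves the first bound. The second follows from $|L_j|/b_j\le\min\{|L_j|,2(M+1)d\}$. □

#### 5.4.4. Regret and Violations

**Lemma 8.** *For all $\pi\in\Pi'$ and $i\in\{0,\dots,m\}$, it holds that $|\pi^\top(\widehat F_i-F_i)|\le\varepsilon_n$.*

*Proof.* Write $w=w_{\hat\mu}$. On each plan $\ell\succ v$, let $g^*$ be the element of $\mathcal F(\hat\phi_v)$ closest to $F_{i,\ell}$ in $\|\cdot\|_\omega$. Lemmas 4 and 7 give

$$\sum_\Omega\pi|g^*-F_i|\le\sqrt{(H+1)\bar e}.\tag{5.3}$$

Let $D=\widehat F_i-g^*$ on $\Omega$, with restrictions $D_v$ to stem $v$ and $D_{v,z}$ to the pair $(v,z)$. Since $w\le\min\{n\hat\mu,n_v\omega\}$, Lemmas 6 and 7 give

$$\|D_v\|_w^2\le128dW'+8n_v\bar e_v=136dW'.\tag{5.4}$$

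Split $\Omega$ into $\Omega_1=\{n\hat\mu>n_v\omega\}$ and its complement $\Omega_2$. On $\Omega_1$ one has $w\ge n_v\omega/2$, so (5.4) and Lemma 4 give

$$\sum_{\Omega_1}\pi|D|\le\sqrt{272(H+1)\bar e}.\tag{5.5}$$

It remains to treat $\Omega_2$. The ratio $Q(v,u,z)/Q(v,u)$ is a mixture of the probabilities of the signals in $z$, given the actions and one of at most $K$ states of depth $h_0$. Each of these probabilities sums to $W'$ over $z$. Hence $\sum_{v,z}\kappa(v,z)\le KW$.

Define

$$\sigma=\frac{n_v\omega}{n\hat\mu+n_v\omega},\qquad \mathrm{lev}(\tau)=\frac{\hat\phi_v(u)^\top\Sigma_{v,z}(\hat\mu)^{-1}\hat\phi_v(u)}{Q(\tau)}.$$

The derivative of $w_\mu(\tau)$ with respect to $\mu(\tau)$ at $\hat\mu$ is $n\sigma^2$, and $w=n\hat\mu\sigma$. First-order optimality of $\hat\mu$ gives

$$\sum_\Omega\kappa\,n\sigma^2\pi\,\mathrm{lev}\le\sum_\Omega\kappa\,n\sigma^2\hat\mu\,\mathrm{lev}\le\sum_\Omega\kappa\,w\,\mathrm{lev}\le K^2W.$$

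The last step holds because $\sum_uw\,\mathrm{lev}$ is the rank of $\Sigma_{v,z}(\hat\mu)$, which is at most $K$. Since $\sigma\ge1/2$ on $\Omega_2$, it follows that $\sum_{\Omega_2}\kappa\,\pi\,\mathrm{lev}\le4K^2W/n$.

For fixed $(v,z)$, the function $D$ is linear in $\hat\phi_v(u)$. Hence $|D(\tau)|\le\|D_{v,z}\|_w\sqrt{Q(\tau)\,\mathrm{lev}(\tau)}$.

Put $p_v=\sum_u\pi(v,u)Q(v,u)$. Then $\sum_vp_v=1$ and $\sum_u\pi(v,u,z)Q(v,u,z)\le p_v\kappa(v,z)$. Applying Cauchy–Schwarz over $u$, and then over $(v,z)$, gives

$$\sum_{\Omega_2}\pi|D|\le\Big(\sum_vp_v\|D_v\|_w^2\Big)^{1/2}\Big(\sum_{\Omega_2}\kappa\,\pi\,\mathrm{lev}\Big)^{1/2}\le\sqrt{\frac{544\,dK^2WW'}n}.\tag{5.6}$$

Add (5.2), (5.3), (5.5) and (5.6). The claim follows from Lemma 7, $W'\le\sqrt W$ and $\max\{K,H+1\}\le d$. □

*Proof of Theorem 5.1.* By Lemma 8, $|\widehat{\mathcal L}-\mathcal L|\le3\varepsilon_n/\rho$ on $\Pi'$. An optimal policy therefore survives every phase, and all survivors satisfy $\mathrm{OPT}-\mathcal L(\pi)\le12\varepsilon_n/\rho$.

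A phase with parameter $n$ lasts at most $5\Lambda^2n$ episodes and plays only policies in its polytope. In the first phase, $\mathrm{OPT}-\mathcal L(\pi)\le3/\rho$. Lemma 1 then gives

$$\max\{\rho R_T,V_T\}\le\rho\sum_{t=1}^T\big(\mathrm{OPT}-\mathcal L(\pi_t)\big)\le15\Lambda^2+120\Lambda^2\sum_{n=2^j\le T}n\varepsilon_n.$$

Substituting $\varepsilon_n$, $d$ and $M=O((m+1)\log T)$ concludes the proof. □

## 6 | Conclusions and future developments

### 6.1. Conclusions

In narrow trees, hiding the states raises the exponent of $|S|$ in the minimax rate from $1/2$ to $3/4$. Constraints leave this exponent unchanged until there are about $\sqrt{|S|}$ of them, and then raise it continuously to $1$. A polynomial dependence on $m$, avoidable with observed states, is thus necessary with hidden ones.

### 6.2. Future Developments

Three limitations remain:

- HSE searches over large finite classes and is not computationally efficient.
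- Theorem 5.1 has an additive $N^2$ term, so the rates are established only for large $T$.
- The dependence on the width, horizon and alphabet is not claimed to be optimal. In particular, the rate for wide trees remains open.
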